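# Complete Steering of Strategic Populations via Retraining at Arbitrarily Small Stakes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which distribution shifts a learner can cause by retraining. The population follows the nonlocal Fokker–Planck model of Conger, Hoffmann, Mazumdar and Ratliff, with diffusion coefficient $\alpha$. The learner deploys one linear classifier at a time, and acceptance is worth a fixed stake $s$ to each agent. When $|s|/\alpha$ is small, a frozen classifier barely moves the population. We prove that for every $s\neq0$, retraining can nevertheless make the population follow any continuous path of distributions, to any accuracy and for all time. One common classifier can steer several interacting populations independently if and only if their stakes are nonzero and their pairs $(\alpha,s)$ are distinct. As $s\to0$, the retraining frequency at which the learner passes from negligible influence to complete control is $\exp(\Theta(\alpha/|s|))$. The same mechanism removes gaming: an arbitrarily small motion of the threshold, chosen from crude bounds on the model, makes agents who seek acceptance behave as if they were not strategic. The proofs rest on a renormalization of the stake across scales.

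## 1 Introduction

People adapt to the rules by which they are scored, so a deployed classifier changes the data it later sees. Strategic classification [15] and performative prediction [18] study this feedback, and performative power [14] measures how far a decision maker can move a population. The usual benchmarks are equilibria: a fixed point of retraining, or the best classifier once the population has adjusted to it. This remains so when the population responds gradually [5, 20] or at a different rate from the learner [28].

Conger, Hoffmann, Mazumdar and Ratliff [8] model the whole distribution of a strategic population by a Wasserstein gradient flow. Under convexity assumptions they prove convergence of gradient retraining, and in [9] they remove the timescale separation needed in the competitive case. Without convexity, related descent–ascent flows are locally stable [23, 26] but can oscillate [17]. All of these results fix the update rule. An experiment in [8] shows that the rule matters, since a frozen classifier ends with a lower loss than gradient descent. That paper closes by raising the design of update rules that produce a desired population behavior, and the response of several populations to one algorithm.

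We solve the design problem for linear classifiers whose decisions have bounded value to the agents. The bound is what makes the problem difficult. A lender chooses whom to accept, but cannot choose what acceptance is worth, and diffusion erases the effect of a small fixed incentive.

**Contributions.** Theorem 1 shows that the size of the stake places no limit on what retraining can achieve. It also gives the exact condition for steering several populations at once. Theorem 2 finds the retraining frequency required, with upper and lower bounds that match up to the constant in the exponent. Theorem 3 cancels the strategic response to a given decision boundary. As consequences, we compute the optimal long-run loss over all retraining policies in two settings.

Earlier control results for Fokker–Planck and transport equations let the controller choose a drift field [12, 19], or the amplitude of a ridge field [22]. Here the control is a single potential of fixed shape and fixed height. In finite games, a dynamic strategy can beat the Stackelberg value against some learners [11], and vanishing average payments can lead learners to a chosen equilibrium [27]. Our targets need not be equilibria. The online methods of [6] assume a form of controllability, whereas we prove one.

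Three ideas in the proof come from elsewhere. A moving potential transports diffusing particles at second order in its height; this is the stochastic Stokes drift of Brownian ratchets [4, 16, 21]. Enlarging a set of controls by those it can approximate is the saturation method of geometric control [1]. Passing through many scales is reiterated homogenization [2, 3]. The step that is new, to our knowledge, is that a moving classifier imitates another classifier *with a different stake*. This can be repeated, with a fixed ratio between successive scales.

## 2 Problem Formulation

Let $\sigma(y)=(1+e^{-y})^{-1}$. A classifier $x=(\omega,\gamma,\theta)$ has a unit direction $\omega\in\mathbb R^d$, a steepness $\gamma>0$ and a threshold $\theta\in\mathbb R$. It accepts attributes $z\in\mathbb R^d$ with probability
$$q(z,x)=\sigma\big(\gamma(\omega\cdot z-\theta)\big).$$
A *schedule* is a piecewise constant map $t\mapsto x_t$ with finitely many changes on each bounded interval.

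Following [8], a population with stake $s$ descends the energy
$$-s\int q(z,x_t)\,d\rho+\alpha\,KL(\rho\,|\,\tilde\rho)+\frac12\int \rho\, W*\rho$$
in the Wasserstein-2 geometry. Here $\tilde\rho$ is a reference distribution and $W$ is an even interaction potential. The resulting equation is
$$\partial_t\rho=\alpha\Delta\rho-\operatorname{div}\big(\rho\,[\alpha\nabla\log\tilde\rho-\nabla W*\rho+s\nabla_z q(z,x_t)]\big).\tag{1}$$
In the notation of [8], $f_1=|s|q$, with $s>0$ for competing objectives and $s<0$ for aligned objectives. The convergence theorems there assume a convex $f_1$; a bounded payoff of the present form appears in their two-dimensional experiment.

We allow $K$ populations $\rho=(\rho^1,\dots,\rho^K)$, all facing the same classifier:
$$\partial_t\rho^k=\alpha_k\Delta\rho^k-\operatorname{div}\big(\rho^k\,[b_k(z,\rho)+s_k\nabla_z q(z,x_t)]\big).\tag{2}$$
The *free solution* $\rho^{\rm free}$ has the same initial state and all stakes set to zero.

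For comparison, freeze the classifier in (1) and take $W=0$. The steady state is proportional to $\tilde\rho\,e^{sq/\alpha}$, so
$$e^{-|s|/\alpha}\le \rho_\infty/\tilde\rho\le e^{|s|/\alpha}.\tag{3}$$
The same bound holds for any frozen rule with values in $[0,1]$, including nonlinear and randomized ones.

### 2.1 Case (i): Unrestricted Linear Classifiers

The learner may use any schedule. We ask which paths $t\mapsto\rho_t$ it can produce, and how often it must retrain.

### 2.2 Case (ii): A Prescribed Decision Boundary

The direction is fixed, and every classifier must stay close to a given hard threshold. We ask whether the learner can still prevent gaming.

## 3 Results

Write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, and $W_1,W_2$ for the Wasserstein distances.

**Definition 1 (Joint Metric).** For $\rho,\nu\in\mathcal P_2^K$, set
$$\overline W(\rho,\nu)^2=\sum_kW_2(\rho^k,\nu^k)^2,\qquad \|\rho\|^2=\sum_k\int|z|^2d\rho^k.$$

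### 3.1 Scaling Structure

The force $s\nabla_zq$ equals $s\omega$ times a probability density in the variable $\omega\cdot z$. Shrinking space by $\delta$ and time by $\delta^2$ changes the steepness but preserves both $s$ and $\alpha$. Any maneuver of the classifier can therefore be repeated at every scale. At small scales the drift $b_k$ is negligible, so one assumption suffices.

**Assumption 1 (Lipschitz Drift).** Each $\alpha_k$ is positive. For some $L>0$ we have $|b_k(0,(\delta_0,\dots,\delta_0))|\le L$ and
$$|b_k(z,\rho)-b_k(z',\nu)|\le L\Big(|z-z'|+\sum_lW_1(\rho^l,\nu^l)\Big).$$

- Equation (1) satisfies this whenever $\log\tilde\rho$ and $W$ have bounded Hessians. Gaussian $\tilde\rho$ and quadratic $W$ are examples.
- We require no convexity, gradient structure or smallness of the interaction.

**Remark (Cauchy Problem).** Solutions of (2) are the laws of
$$dZ^k_t=[b_k(Z_t^k,\rho_t)+s_k\nabla_zq(Z_t^k,x_t)]\,dt+\sqrt{2\alpha_k}\,dB_t^k,\qquad \rho_t^k=\operatorname{Law}(Z^k_t).\tag{4}$$
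For each schedule and each initial state in $\mathcal P_2^K$, this system is well posed by the usual fixed-point argument for Lipschitz coefficients [24].

### 3.2 Analysis of Case (i): Unrestricted Linear Classifiers

**Theorem 1.** *Let Assumption 1 hold, and consider the condition*
$$s_k\ne0\text{ for all }k,\qquad(\alpha_k,s_k)\neq(\alpha_l,s_l)\text{ for all }k\ne l.\tag{5}$$

*(a) Suppose (5) holds. Let $\nu:[0,\infty)\to\mathcal P_2^K$ be continuous, let $\hat x$ be any schedule, and let $\varepsilon>0$. There is a schedule $x$ whose solution from $\rho_0=\nu_0$ satisfies*
$$\sup_{t\ge0}\overline W(\rho_t,\nu_t)\le\varepsilon.$$
*Moreover, $x_t=\hat x_t$ outside a set of times of total measure at most $\varepsilon$.*

*(b) If (5) fails, there are a continuous path $\nu$ and an $\varepsilon>0$ for which no schedule achieves this bound.*

*Proof.* (Sketch) A classifier that pushes agents forward raises the density just ahead of its threshold. Advancing the threshold then acts on more agents than usual. Small copies of this maneuver, scattered at random, imitate a classifier with a larger stake. The span of the stake vectors obtained in this way is an algebra, and (5) forces it to be $\mathbb R^K$. We deduce that every Lipschitz gradient drift can be imitated and conclude by optimal transport. See Appendix B. ∎

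Call a schedule on $[0,T]$ an *$N$-schedule* if it is constant on each interval $[jT/N,(j+1)T/N)$. Its steepness is unrestricted.

**Theorem 2.** *There are a constant $c_d>0$, depending only on $d$, and an absolute constant $C_*$ with the following properties. Let $K=1$, and fix $T$, $\rho_0\in\mathcal P_2$, and $\alpha,b$ satisfying Assumption 1.*

*(a) There is a $C$ such that, for all sufficiently small $|s|>0$, every $N$-schedule with $N\le\exp(c_d\alpha/|s|)$ satisfies*
$$\sup_{t\le T}W_1(\rho_t,\rho_t^{\rm free})\le C|s|.$$

*(b) Fix $\varepsilon>0$ and a continuous path $\nu:[0,T]\to\mathcal P_2$ with $\nu_0=\rho_0$. For all sufficiently small $|s|>0$, some $N$-schedule with $N\le\exp(C_*\alpha/|s|)$ satisfies*
$$\sup_{t\le T}W_2(\rho_t,\nu_t)\le\varepsilon.$$

*Proof.* (Sketch) Normalize $\alpha=1$. One change of scale, by a fixed factor, turns an effective stake $A$ into at least $A+cA^2$. Hence $O(1/|s|)$ scales bring it to order one. Conversely, the feedback of the classifier on the density near a hyperplane is $O(|s|\log N)$. While this is small, the density stays bounded and the total push is $O(|s|)$. See Appendix C. ∎

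### 3.3 Analysis of Case (ii): A Prescribed Decision Boundary

For a random schedule, $\rho_t$ denotes the solution for the realized schedule. Thus the next estimate controls individual realizations, and not only their average.

**Theorem 3.** *Fix a direction $\omega$, a threshold $\theta$, and numbers $\varepsilon>0$, $\Lambda\ge1$, $T<\infty$. There is a random schedule, whose law depends only on these data and on $d,K$, such that*
$$\omega_t=\omega,\qquad|\theta_t-\theta|\le\varepsilon,\qquad\gamma_t\ge1/\varepsilon\qquad\text{for all }t,$$
*and the following hold.*

*(a) For every model satisfying Assumption 1 with $L\le\Lambda$, $\alpha_k\in[1/\Lambda,\Lambda]$ and $s_k\in[0,\Lambda]$, and every initial state,*
$$\sup_{t< T}\mathbb E\,\overline W(\rho_t,\rho_t^{\rm free})^2\le\varepsilon^2(1+\|\rho_0\|^2).$$

*(b) One may take $T=\infty$ for those models in (a) whose free dynamics contracts $\overline W$ at exponential rate at least $1/\Lambda$.*

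*Proof.* (Sketch) Moving the threshold backward turns $A$ into at most $A-cA^2$. The same maneuver works for all the models in question, and nesting it sends every effective stake to zero. See Appendix D. ∎

Under the convexity assumptions of [8], namely $\nabla^2\log\tilde\rho\preceq-\tilde\lambda I$ and $W$ convex, the free dynamics of (1) contracts at rate $\alpha\tilde\lambda$ [7]. So (b) applies when the Hessians are also bounded.

## 4 Examples

Define the long-run loss of a possibly random schedule as $\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,J(\rho_t,x_t)\,dt$. Our main example is the classification error
$$J(\rho,x)=\int q(z,x)\,d\rho+\int(1-q(z,x))\,d\bar\rho,\tag{6}$$
where the strategic population $\rho$ should be rejected and a fixed atomless population $\bar\rho$ should be accepted.

### 4.1 The Long-Run Optimum

Assume (5), and let $J$ be any bounded loss that is continuous in $\rho$. From every initial state,
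$$\inf_{\text{schedules}}\ (\text{long-run loss})=\inf_{\nu,\,x}J(\nu,x).$$
Indeed, choose a nearly optimal pair $(\nu,\hat x)$ and apply Theorem 1 to a path that reaches $\nu$ and stays there. The learner does as well as if it could choose the population.

For (6) the infimum is zero. This holds even when $s>0$ and $\tilde\rho=\bar\rho$, so that the two classes are identical in the absence of a classifier and every strategic agent seeks to be misclassified.

### 4.2 Frozen and Moving Thresholds

In (1), take $d=1$, $s>0$, $W=0$ and $\rho_0=\tilde\rho$ Gaussian. Allow only increasing classifiers. The infimum of the long-run loss (6) is then exactly the non-strategic risk
$$R_0=\inf_\theta\big[\tilde\rho(z>\theta)+\bar\rho(z\le\theta)\big].$$
For the lower bound, the force $s\partial_zq$ is nonnegative, so $\rho_t$ stochastically dominates $\tilde\rho$ by comparison. Since $q$ is a mixture of hard thresholds, $J(\rho_t,x_t)\ge J(\tilde\rho,x_t)\ge R_0$. For the upper bound, apply Theorem 3(b) and let $\varepsilon\to0$. The classifiers converge to $\mathbf 1_{z>\theta}$ uniformly away from $\theta$, and neither $\tilde\rho$ nor $\bar\rho$ has an atom there.

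To see the size of the effect, suppose $s/\alpha=5$ and $\tilde\rho(z>\theta)=0.05$. A steep frozen classifier at $\theta$ eventually accepts a fraction close to $0.05e^5/(0.95+0.05e^5)\approx0.89$ of the strategic population. The schedule of Theorem 3 keeps the expected fraction near $0.05$.

## 5 Future Directions, Limitations, and Broader Impact

Three questions remain. (1) Does the frequency in Theorem 2 have an exact exponential rate? (2) What is the corresponding frequency for separating two nearly identical populations? (3) Can the schedule in Theorem 1, which uses knowledge of the model, be learned from samples?

The results concern myopic agents who respond to gradients at arbitrarily fine scales. They need not hold for agents with foresight or limited perception. The required frequencies can also be very large, and Theorem 2(a) shows that this is unavoidable at small stakes.

**Broader Impacts.** By Theorem 1, a classifier that never observes group membership can separate two groups that differ only slightly in their stakes. It can do so while agreeing with an approved classifier at almost all times. Within this model, therefore, neither small stakes nor an equilibrium analysis such as (3) limits an algorithm's influence. Small stakes together with a cap on retraining frequency do limit it, over any fixed horizon.

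## A General structure and preliminaries

We use the following consequence of Girsanov's theorem. Suppose two diffusions have the same initial law, the same noise $\sqrt{2\alpha}\,dB$, and Lipschitz drifts $f$ and $g$. If $Z$ is the first, their path laws satisfy
$$KL(P^f\,|\,P^g)\le\frac1{4\alpha}\,\mathbb E\int|f-g|^2(t,Z_t)\,dt.\tag{7}$$

### A.1 Realizable fields

A *field* is a family $u=(u_1,\dots,u_K)$ of measurable maps $[0,T]\times\mathbb R^d\to\mathbb R^d$, Lipschitz in $z$ uniformly in $t$, with $u_k(\cdot,0)$ bounded. Let $\rho[u]$ solve (4) with $u_k$ in place of $s_k\nabla_zq$.

We call $u$ *realizable* if, for every initial state and every $\varepsilon>0$, some schedule gives $\sup_{t\le T}\overline W(\rho_t,\rho_t[u])\le\varepsilon$.

**Lemma 4 (Closure).**

*(a) A finite concatenation in time of realizable fields is realizable.*

*(b) Let $u$ be a field and let $u^n$ be realizable. Suppose $|u^n(t,z)|\le C(1+|z|)$ and $u^n(t,\cdot)\to u(t,\cdot)$ locally uniformly for each $t$. Then $u$ is realizable.*

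*Proof.* (a) It suffices to treat two pieces. First choose a schedule for the second piece, starting from the exact state at the junction. Its solution depends continuously on that state. Then approximate the first piece accurately enough.

(b) Use the same initial values and Brownian motions for all the fields. The growth bound and Gronwall's inequality give $\sup_t|Z_t^n|\le C'(1+|Z_0|+\sup_t|B_t|)$, uniformly in $n$. Since $b$ and $u$ are Lipschitz,
$$\sup_t\mathbb E|Z^n_t-Z_t|^2\le C'\int_0^T\mathbb E|(u^n-u)(t,Z_t^n)|^2dt,$$
with both sides summed over populations. The right side tends to zero by dominated convergence. ∎

### A.2 Pulses and effective stakes

A *pulse of size $M\ge1$* is a family $v=(v_1,\dots,v_K)$ of measurable functions on $[0,1]\times\mathbb R$, Lipschitz in $y$ uniformly in $t$, with
$$|v_k(t,y)|\le Me^{-|y|/M}.$$
Pulses may be random, with $M$ deterministic. Let $dY=v_k(t,Y)\,dt+\sqrt{2\alpha_k}\,dB$ with $Y_0=y$. Define the *push* and the *effective stake* by
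$$\xi_k(y)=\int_0^1v_k(t,Y_t)\,dt,\qquad A_k(v)=\langle\xi_k\rangle,\qquad\text{where }\langle F\rangle:=\int_{\mathbb R}\mathbb E[F\mid Y_0=y]\,dy.$$
The expectation includes the randomness of the pulse. The integral converges absolutely, because $|Y_t-y|\le M+\sqrt{2\alpha_k}\sup|B|$.

For one population we also write $A(v;\alpha)$. Set $v^{(h)}(t,y)=\sqrt h\,v(t,\sqrt h\,y)$. Considering the process $\sqrt h\,Y$ gives
$$A(v^{(h)};\alpha)=h^{-1}A(hv;h\alpha).\tag{8}$$

To *play* $v$ at $(\omega,\theta)$ and scale $\delta$, from time $t_0$, is to apply the field
$$\frac1\delta\,v_k\Big(\frac{t-t_0}{\delta^2},\frac{\omega\cdot z-\theta}{\delta}\Big)\,\omega\qquad\text{on }[t_0,t_0+\delta^2).$$
Suppose $v_k=s_k\gamma_t\sigma'(\gamma_t(y-\theta_t))$ comes from a one-dimensional schedule. Then each play comes from a schedule too, with steepnesses $\gamma_t/\delta$ and thresholds $\theta+\delta\theta_t$.

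**Lemma 5 (Averaging).** *Let $v^1,\dots,v^I$ be pulses of size $M$, and let $\omega_1,\dots,\omega_I$ be unit vectors. Let $p_i(t,y)\ge0$ be measurable, with $\sum_i\int p_i(t,y)\,dy=1$ for every $t\le T$. Suppose $D$ bounds all $|A_k(v^i)|$, all $p_i$, and the Lipschitz constants of all $p_i(t,\cdot)$. Put*
$$u_k(t,z)=\sum_iA_k(v^i)\,p_i(t,\omega_i\cdot z)\,\omega_i.\tag{9}$$

*Divide $[0,T]$ into slots of equal length $\delta^2$. In each slot, independently, draw $(i,\theta)$ with density $\bar p_i(\theta)$, the time average of $p_i(t,\theta)$ over the slot. Play a fresh copy of $v^i$ at $(\omega_i,\theta)$ and scale $\delta$. Call the resulting random field $u^\delta$. If $CM^6\delta\le1$, then*
$$\mathbb E\sup_{t\le T}\overline W(\rho_t[u^\delta],\rho_t[u])^2\le CM^6\delta\,(1+\|\rho_0\|^2).$$
*Here $C$ depends only on $d,K,I,D,T,L$ and on upper and lower bounds for the $\alpha_k$.*

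*Proof.* We may assume $\delta M\le1$. Let $Z$ and $\bar Z$ be driven by $u^\delta$ and $u$, with the same initial values and Brownian motions, independent of the draws. Then $\rho_t=\rho_t[u^\delta]$ consists of the conditional laws of the $Z_t^k$ given the draws. It depends only on draws made by time $t$.

Let $t_j=j\delta^2$. Let $\mathcal F_j$ be generated by the initial values, the Brownian motions up to $t_j$, and the draws for earlier slots. The quantity
$$\beta_j=1+\sum_k\Big(|Z^k_{t_j}|+\int|z|\,d\rho^k_{t_j}\Big)$$
is $\mathcal F_j$-measurable.

*Step 1: one slot.* Fix a population, drop its index, and condition on $\mathcal F_j$. The field $u^\delta$ moves an agent by at most $M\delta$ during the slot. By Gronwall's inequality, all first moments stay below $C\beta_j$. Moreover, whatever is drawn,
$$\sup_{\rm slot}|Z_t-Z_{t_j}|\le\delta R,\qquad R:=C\Big(M+\delta\beta_j+\delta^{-1}\sup_{\rm slot}|B_t-B_{t_j}|\Big).$$

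Given the draw $(i,\theta)$, set $y=(\omega_i\cdot Z_{t_j}-\theta)/\delta$ and write
$$\Delta_j:=\int_{\rm slot}u^\delta(t,Z_t)\,dt=\delta\,\tilde\xi^i(y)\,\omega_i.$$
Then $|\tilde\xi^i(y)|\le M\exp(-(|y|-R)_+/M)$. Hence
$$\int|\tilde\xi^i|\,dy\le CMR,\qquad\int|y||\tilde\xi^i|\,dy\le CMR^2,\qquad\int|\tilde\xi^i|^2dy\le CM^2R.\tag{10}$$
The push $\xi^i$ obeys the same bounds, without the term $\delta\beta_j$ in $R$.

Removing the drift $b$ during the slot turns $\tilde\xi^i(y)$ into a copy of $\xi^i(y)$. Both are the same path functional, which is bounded by $M$. By (7) and Pinsker's inequality,
$$|\mathbb E\tilde\xi^i(y)-\mathbb E\xi^i(y)|\le CM\delta\beta_j.$$
If $\delta\beta_j\le1$, use this for $|y|\le\delta^{-1/2}$ and the second bound in (10) elsewhere. If $\delta\beta_j>1$, use the first bound in (10). In both cases
$$\int|\mathbb E\tilde\xi^i-\mathbb E\xi^i|\,dy\le CM^3\delta^{1/2}\beta_j.$$

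Changing variables from $\theta$ to $y$, and using the Lipschitz bound on $\bar p_i$, we obtain
$$\begin{aligned}\mathbb E[\Delta_j\mid\mathcal F_j]&=\delta^2\sum_i\omega_i\int\mathbb E\tilde\xi^i(y)\,\bar p_i(\omega_i\cdot Z_{t_j}-\delta y)\,dy\\&=\int_{\rm slot}u(t,Z_{t_j})\,dt+O(M^3\delta^{5/2}\beta_j).\end{aligned}$$
In the same way, $\mathbb E[|\Delta_j|^2\mid\mathcal F_j]\le CM^3\delta^3\beta_j$.

*Step 2: summation.* Let $\mathcal E_t=\int_0^t(u^\delta-u)(r,Z_r)\,dr$. Replacing $Z_{t_j}$ by $Z_t$ in the last integral costs at most $C\delta^3R$ per slot. An incomplete slot contributes at most $CM\delta$. Sum over the $T/\delta^2$ slots, and apply Doob's inequality to the martingale with increments $\Delta_j-\mathbb E[\Delta_j\mid\mathcal F_j]$. This gives
$$\mathbb E\sup_t|\mathcal E_t|^2\le CM^6\delta\max_j\mathbb E\beta_j^2.$$

Set $E=\sum_k\mathbb E\sup_t|Z^k_t-\bar Z^k_t|^2$, which is finite. Since $\bar Z$ is independent of the draws, conditioning on them gives a coupling of $\rho_t[u^\delta]$ and $\rho_t[u]$. Gronwall's inequality therefore yields
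$$E\le CM^6\delta\max_j\mathbb E\beta_j^2\le CM^6\delta\,(1+\|\rho_0\|^2+E).$$
Absorb the last term and enlarge $C$. The same coupling bounds the quantity in the statement by $E$. ∎

## B Proof of Theorem 1

Fix a smooth even probability density $p$ with support $[-\frac12,\frac12]$ and $p'<0$ on $(0,\frac12)$. Define
$$p^\pm_t=p\quad(0\le t<\tfrac12),\qquad p_t^\pm=p(\cdot\mp\tfrac12)\quad(\tfrac12\le t\le1).$$
Let $g_\tau$ be the centered Gaussian density of variance $2\tau$, with $g_0=\delta_0$. Put
$$\Gamma(\tau)=-(p*p*g_\tau)'(\tfrac12),\qquad\kappa(\alpha)=\int_0^{1/2}\!\int_{1/2}^1\Gamma(\alpha(t-t'))\,dt\,dt'.$$

For even $f$ we have $(f*g)'(x)=\int_0^\infty f'(y)[g(x-y)-g(x+y)]\,dy$. Applied to $p*p$, this shows that $(p*p)'\le0$ on $[0,\infty)$, strictly at $\frac12$. Applied to $(p*p)*g_\tau$, it then shows that $\Gamma>0$ on $[0,\infty)$. Thus $\Gamma$ and $\kappa$ are continuous and positive on $[0,\infty)$, and both vanish at infinity. For $t'<t$,
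$$\int p^\pm_{t'}\;g_\tau*(p_t^\pm)'\,dy=\begin{cases}\pm\Gamma(\tau)&\text{if }t'<\frac12\le t,\\0&\text{otherwise.}\end{cases}\tag{11}$$

**Lemma 6 (Change of stake).** *Consider one population.*

*(a) Let $v=rf_t(y)$ be a pulse, where the $f_t$ are probability densities with $\|f_t'\|_\infty\le D$. Then $|A-r|\le D|r||A|$.*

*(b) As $r\to0$, $A(rp^+;\alpha)=r+\kappa(\alpha)r^2+O(|r|^3)$, uniformly in $\alpha>0$.*

*Proof.* Write $Y_t=X_t+\Xi_t$, where $X_t=y+\sqrt{2\alpha}B_t$ and $\Xi_t=\int_0^tv(t',Y_{t'})\,dt'$. Lebesgue measure is invariant for $X$, so $\langle f(X_t)\rangle=\int f$. Since $v$ has one sign, $\langle|\Xi_t|\rangle\le|A|$. Part (a) now follows from
$$A=r\int_0^1\langle f_t(X_t+\Xi_t)\rangle\,dt.$$

For (b), part (a) gives $|A|\le2|r|$ for small $r$. Also $|\Xi_t|\le|r|\|p\|_\infty$, so $\langle\Xi_t^2\rangle=O(r^2)$. Taylor's formula gives
$$A=r+r\int_0^1\langle(p_t^+)'(X_t)\,\Xi_t\rangle\,dt+O(|r|^3).$$
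Replacing $\Xi_t$ by $r\int_0^tp^+_{t'}(X_{t'})\,dt'$ makes an error of $O(r^2)$ in $\langle|\cdot|\rangle$. The Markov property and (11) finish the proof. ∎

Call a deterministic pulse *available* if all its plays are realizable. Let $S\subset\mathbb R^K$ be the closed convex hull of the vectors $\pm A(v)$, over all available pulses $v$.

**Proposition 7.** *Let $r^1,\dots,r^I\in S$, and let $p_i,\omega_i$ be as in Lemma 5. Then the field*
$$u_k(t,z)=\sum_ir_k^i\,p_i(t,\omega_i\cdot z)\,\omega_i\tag{12}$$
*is realizable. If (5) holds, then $S=\mathbb R^K$.*

*Proof.* Suppose first that $r^i=A(v^i)$ with $v^i$ available. Every realization of $u^\delta$ is realizable by Lemma 4(a). For a given initial state, Lemma 5 provides realizations whose solutions approach $\rho[u]$. Hence $u$ is realizable. A change of sign is obtained by replacing $(\omega_i,p_i(t,y))$ with $(-\omega_i,p_i(t,-y))$. Convex combinations are obtained by splitting $p_i$, and limits by Lemma 4(b). This proves the first claim.

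The pulse $v_k=s_k\gamma\sigma'(\gamma y)$ is available. By Lemma 6(a), its effective stake tends to $s=(s_1,\dots,s_K)$ as $\gamma\to0$. So $s\in S$.

If $r\in S$, the pulse $v_k=r_k(p^+)^{(h)}$ is available, because its plays have the form (12). By (8) and Lemma 6(b), $S$ therefore contains a vector with coordinates
$$r_k+h\,\kappa(h\alpha_k)\,r_k^2+O(h^2|r_k|^3),\tag{13}$$
whenever $h|r|$ is small.

Let $V$ be the span of $S$. Being convex and symmetric, $S$ contains a neighborhood of zero in $V$. Take $r=\lambda w$ with $w\in V$ and let $\lambda\to0$ in (13). This gives
$$\big(\kappa(h\alpha_k)\,w_k^2\big)_k\in V\qquad\text{for all }w\in V,\ h>0.$$
Letting $h\to0$ shows that $V$ is closed under coordinatewise squares. By polarization, it is an algebra.

Now assume (5). Some polynomial without constant term equals $1$ at every $s_k$, so $(1,\dots,1)\in V$. Hence $(\kappa(h\alpha_k))_k\in V$ for all $h$.

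The algebra $V$ separates coordinates. If $s_k\ne s_l$, the vector $s$ does so. Otherwise $\alpha_k\neq\alpha_l$, and $\kappa(h\alpha_k)\ne\kappa(h\alpha_l)$ for some $h$. Indeed, invariance of $\kappa$ under a nontrivial dilation would force its limits at zero and infinity to agree. A subalgebra of $\mathbb R^K$ that contains the constants and separates coordinates is all of $\mathbb R^K$.

Thus $S$ contains a positive multiple of each coordinate vector $\mathbf 1_k$. If these multiples were bounded, there would be a largest one, $\lambda\mathbf 1_k$, because $S$ is closed. Applying (13) to it with small $h$ gives a larger one, since zero coordinates remain zero. So $S$ contains every coordinate axis, and $S=\mathbb R^K$. ∎

**Corollary 8.** *Under (5), every field that is continuous in $t$ and whose components $u_k(t,\cdot)$ are gradients is realizable.*

*Proof.* Let each $u_k$ be a finite sum of terms $f(\omega\cdot z)\,\omega$, with $f$ Lipschitz and compactly supported. Splitting each $f$ into positive and negative parts and normalizing puts $u$ in the form (12). So $u$ is realizable.

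For $\psi\in C_c^\infty(\mathbb R^d)$, Fourier inversion writes $\nabla\psi$ as an absolutely convergent integral of terms $f(\omega\cdot z)\,\omega$ with $f$ sinusoidal. Take Riemann sums and cut off each $f$. The resulting fields are uniformly bounded and converge locally uniformly, so Lemma 4(b) applies.

If $\nabla\psi$ is merely Lipschitz, mollify $\psi$ and multiply it by a cutoff $\chi(z/n)$. Since $|\psi|\le C(1+|z|^2)$, the gradients have uniformly linear growth, and Lemma 4(b) applies again. Finally, approximate a time-dependent field by piecewise constant ones and use both parts of Lemma 4. ∎

**Lemma 9 (One correction).** *Assume (5). Let $\hat\rho$ be a solution on $[t_0,t_1]$ under a schedule $\hat x$. Let $\nu\in\mathcal P_2^K$ and $\eta>0$. There is a schedule, equal to $\hat x$ before time $t_1-\eta$, whose solution from $\hat\rho_{t_0}$ satisfies*
$$\overline W(\rho_{t_1},\nu)\le\eta,\qquad\sup_{[t_0,t_1]}\overline W(\rho_t,\nu)\le\sup_{[t_0,t_1]}\overline W(\hat\rho_t,\nu)+\eta.$$

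*Proof.* By (7), each $\mu^k=\hat\rho^k_{t_1}$ is absolutely continuous. Brenier's theorem [25, Theorem 2.12] gives a convex $\Psi_k$ whose gradient transports $\mu^k$ optimally to $\nu^k$.

Let $\Phi_k$ be a Moreau envelope of $\Psi_k$ plus a small positive multiple of $|z|^2$. It is strongly convex and has a Lipschitz gradient. The gradients of the envelopes converge to $\nabla\Psi_k$ and are dominated by $|\nabla\Psi_k|$, $\mu^k$-almost everywhere. So $\eta_k=\|\nabla\Phi_k-\nabla\Psi_k\|_{L^2(\mu^k)}$ can be made arbitrarily small.

The maps $T^k_r=(1-r)\,\mathrm{id}+r\nabla\Phi_k$, for $r\in[0,1]$, are uniformly bi-Lipschitz bijections. They satisfy
$$W_2((T^k_r)_\#\mu^k,\nu^k)\le(1-r)\,W_2(\mu^k,\nu^k)+\eta_k.$$
They form the flow of $w^k_r=(\nabla\Phi_k-\mathrm{id})\circ(T^k_r)^{-1}$, which is uniformly Lipschitz and continuous in $r$. For $r>0$ we have $w_r^k=(\mathrm{id}-(T_r^k)^{-1})/r$. This is a gradient, because $(T_r^k)^{-1}$ is the gradient of a convex conjugate. Clearly $w_0^k$ is a gradient too.

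Use $\hat x$ until time $t_1-h$, and then the field $h^{-1}w_{(t-t_1+h)/h}$. In the time variable $r$, the drift $b_k$ is multiplied by $h$ and the noise by $\sqrt h$. Also $\hat\rho_{t_1-h}\to\mu$. By Gronwall's inequality, the laws converge to $(T_r^k)_\#\mu^k$ uniformly in $r$ as $h\to0$. Fix a small $h\le\eta$ and apply Corollary 8. ∎

*Proof of Theorem 1.* (a) On each bounded time interval, $\hat x$ takes finitely many values and the states within $\varepsilon$ of the path $\nu$ have bounded second moments. Solutions under $\hat x$ from such states move by at most $C\sqrt\tau$ in time $\tau\le1$. Hence there are times $0=t_0<t_1<\cdots\to\infty$ such that, on each $[t_n,t_{n+1}]$, these solutions and $\nu$ each move by at most $\varepsilon/5$.

Suppose $\overline W(\rho_{t_n},\nu_{t_n})\le\varepsilon/5$. The solution under $\hat x$ then stays within $3\varepsilon/5$ of $\nu_{t_{n+1}}$. Apply Lemma 9 with this target and $\eta=2^{-n}\varepsilon/5$. It gives $\overline W(\rho_t,\nu_t)\le\varepsilon$ on the interval and restores the hypothesis at $t_{n+1}$. The modified times have total measure at most $2\varepsilon/5$.

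(b) Start every population at $\delta_0$. Along schedules that follow a fixed path on $[0,1]$ with vanishing error, all second moments stay bounded.

If $s_k=0$, then (7) bounds $KL(\rho^k_1\,|\,\mathcal N(0,2\alpha_kI))$ uniformly. Lower semicontinuity rules out $\rho_1^k\to\delta_0$, so the constant path cannot be followed.

If $(\alpha_k,s_k)=(\alpha_l,s_l)$, the classifier terms cancel in (7), and $KL(\rho_1^k\,|\,\rho_1^l)$ is uniformly bounded. Joint lower semicontinuity rules out any path with $\nu_t^k=\delta_{t\omega}$ and $\nu_t^l=\delta_0$. ∎

## C Proof of Theorem 2

### C.1 Nesting at a fixed ratio of scales

In this subsection there is one population and $0<\alpha\le1$. Constants $C$ depend only on the fixed density $p$. For a random pulse $v\ge0$, write $A=\langle\xi\rangle$ and $Q=\langle\xi^2\rangle$. Call $v$ *regular* if $A>0$ and
$$Q\le8\|p\|_\infty A^2,\qquad v(t,y)\le2Ae^{-|y|}\quad\text{for }|y|\ge2.$$

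Let $n=\delta^{-2}$ be an even integer and let $t_j=j\delta^2$. The *nested pulse* $v^\pm$ plays, in each slot $[t_j,t_{j+1})$ of $[0,1]$, a fresh copy of $v$ at scale $\delta$. The direction is $+1$, and the position is drawn independently with density $p_j:=p^\pm_{t_j}$.

**Lemma 10 (Nesting).** *There are absolute constants $\delta_*\le\frac18$, $a_*\le\frac12$ and $c_*>0$ with the following property. If $\delta=\delta_*$ and $v$ is regular with $A\le a_*$, then $v^\pm$ is regular, and its effective stake $A'$ satisfies*
$$c_*A^2\le\pm(A'-A)\le A/3.$$

*Proof.* Assume $\delta\le\frac18$, $a_*\le\frac12$ and $a_*\|p'\|_\infty\le\frac14$.

*Step 1: localization.* We claim that
$$\langle\xi\,(|y|+|B_1|)\rangle\le CA.\tag{14}$$
Let $B^*=\sqrt2\sup_{[0,1]}|B|$. Outside $(-2,2)$ we have $v\le1$. So on the event $|y|>3+B^*$, the path satisfies $|Y_t|\ge|y|-1-B^*>2$. There $\xi\le2Ae^{1+B^*-|y|}$, which contributes at most $CA$. On the complementary event, Cauchy–Schwarz gives the bound
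$$Q^{1/2}\big\langle(|y|+|B_1|)^2\,\mathbf 1_{|y|\le3+B^*}\big\rangle^{1/2}\le CA.$$

*Step 2: first-order bounds.* For the nested pulse, write $Y_j=X_j+\Xi_j$ at time $t_j$, as in Lemma 6. Put $\Delta_j=\Xi_{j+1}-\Xi_j\ge0$, so that $A'=\langle\Xi_n\rangle<\infty$. Let $\mathcal F_j$ be the past before slot $j$. By scaling,
$$\mathbb E[\Delta_j\mid\mathcal F_j]=\delta^2A\,\hat p_j(Y_j),\qquad\hat p_j(z):=\frac1A\int\mathbb E\xi(y)\,p_j(z-\delta y)\,dy.\tag{15}$$
The density $\hat p_j$ is a mixture of translates of $p$. By (14),
$$\|\hat p_j-p_j\|_{L^1}+\|\hat p_j'-p_j'\|_\infty\le C\delta.\tag{16}$$

For any mixture $f$ of translates of $p$, we have $\langle f(X_j)\rangle=1$. Therefore $|\langle f(Y_j)\rangle-1|\le\|p'\|_\infty A'$. Summing (15) gives $|A'-A|\le\|p'\|_\infty AA'\le A'/4$. It follows that
$$|A'-A|\le A/3,\qquad\langle f(Y_j)\rangle\le2.$$
The scaling used in (15), together with (14), now gives
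$$\langle\Delta_j\rangle\le2\delta^2A,\qquad\langle\Delta_j^2\rangle\le2\delta^3Q,\qquad\langle\Delta_j|X_{j+1}-X_j|\rangle\le C\delta^3A.\tag{17}$$

*Step 3: regularity.* By (15), (17) and $A\le\frac32A'$,
$$Q'=\sum_j\langle\Delta_j^2\rangle+2\sum_j\langle\Xi_j\Delta_j\rangle\le2\delta Q+2\|p\|_\infty AA'\le(36\delta+3)\|p\|_\infty A'^2.$$
This is at most $8\|p\|_\infty A'^2$. All positions lie in $[-1,1]$. So for $|y|\ge2$,
$$v^\pm(t,y)\le2A\delta^{-1}e^{-(|y|-1)/\delta}\le Ae^{-|y|}\le2A'e^{-|y|}.$$

*Step 4: the second-order term.* By (15), Taylor's formula and $Q'\le CA^2$,
$$A'=A+\delta^2A\sum_{i<j}\langle\hat p_j'(X_j)\,\Delta_i\rangle+O(A^3).$$
For $i<j$, let $f_{ij}=g_{\alpha(t_j-t_{i+1})}*p_j'$. This function and its derivative are bounded by $C$. We have
$$\begin{aligned}\langle\hat p_j'(X_j)\Delta_i\rangle&=\langle f_{ij}(X_{i+1})\Delta_i\rangle+O(\delta^3A)\\&=\langle f_{ij}(X_i)\Delta_i\rangle+O(\delta^3A)\\&=\delta^2A\,\langle f_{ij}(X_i)\,\hat p_i(X_i+\Xi_i)\rangle+O(\delta^3A)\\&=\delta^2A\Big(\int f_{ij}\,p_i+O(\delta+A)\Big).\end{aligned}$$
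The first line uses (16), (17) and the Markov property of $X$. The second uses (17), and the third uses (15). The last uses (16) and $\langle\Xi_i\rangle\le A'$.

By (11), $\int f_{ij}p_i$ vanishes unless $i<n/2\le j$. For those $n^2/4$ pairs, $\pm\int f_{ij}p_i\ge\Gamma_0:=\min_{[0,1]}\Gamma>0$. Thus
$$\pm(A'-A)\ge A^2\big(\Gamma_0/4-C(\delta+A)\big).$$
Choose $\delta_*$ and $a_*$ small, with $\delta_*^{-2}$ an even integer, and set $c_*=\Gamma_0/8$. ∎

Let $0<s\le a_*/2$, and start from the pulse $s\sigma'(y)$. Lemma 6(a) gives $A_0\in[s/2,2s]$. This pulse is regular, because $\xi\le s/4$ and $\sigma'(y)\le e^{-|y|}$.

Nesting it $m$ times with a fixed sign gives a pulse $s\pi_m^\pm$, where the law of $\pi^\pm_m$ depends on neither $s$ nor $\alpha$. Every realization comes from a $\delta_*^{-2m}$-schedule with steepness $\delta_*^{-m}$ and thresholds in $[-2,2]$. Its size is at most $e^2\delta_*^{-m}$.

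For the sign $+$, Lemma 10 gives $1/A_{m+1}\le1/A_m-\frac34c_*$ as long as $A_m\le a_*$. For the sign $-$, it gives $1/A_{m+1}\ge1/A_m+c_*$ for all $m$. Consequently,
$$a_*<A(s\pi_m^+;\alpha)\le2a_*\quad\text{for some }m\le\frac3{c_*s},\tag{18}$$
$$0< A(s\pi_m^-;\alpha)\le\frac1{c_*m}\quad\text{for all }m\ge1.\tag{19}$$

### C.2 The upper bound

The time change $t\mapsto\alpha t$ replaces $(\alpha,s,b,T)$ by $(1,s/\alpha,b/\alpha,\alpha T)$. Replacing $(\omega,\theta)$ by $(-\omega,-\theta)$ changes the sign of the force. In both parts of Theorem 2 we may therefore assume $\alpha=1$ and $s>0$.

*Proof of Theorem 2(b).* Apply Theorem 1 with the stake $a_*$. This gives a schedule, independent of $s$, that follows $\nu$ within $\varepsilon/2$. Its field is $u=a_*f_t(\omega_t\cdot z)\,\omega_t$, with finitely many directions $\omega_t$ and logistic densities $f_t$.

Let $v=s\pi^+_m$ be the pulse in (18), with effective stake $A$ and size $M=e^2\delta_*^{-m}$. Give the pair $(\omega_t,f_t(y))$ the weight $\frac12(1+a_*/A)$, and give $(-\omega_t,f_t(-y))$ the remaining weight. This writes $u$ in the form (9), with $I$ and $D$ independent of $s$.

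By Lemma 5, some realization of $u^\delta$ has error at most $\varepsilon/2$, with $\delta^{-1}\le CM^6$ and $C$ independent of $s$. That realization is an $N$-schedule with
$$N=T\delta^{-2}\delta_*^{-2m}\le C'M^{14}\le C''\exp\Big(\frac{42\log(1/\delta_*)}{c_*s}\Big).$$
Any $C_*>42\log(1/\delta_*)/c_*$ works for small $s$. ∎

### C.3 The lower bound

We use standard estimates for the transition operators $P_{r,t}$ of $dX=f(t,X)\,dt+\sqrt2\,dB$, where $f$ is continuous and $L$-Lipschitz in space. Let $0<t-r\le1/L$, and let $C_d$ denote constants depending only on $d$.

- The transition density from $z$ to $z'$ is at most $C_d(t-r)^{-d/2}\exp\big(-|z'-\zeta|^2/(C_d(t-r))\big)$, where $\zeta$ is the image of $z$ under the flow of $f$ [10, Theorem 1.1]. Subtracting this flow and rescaling reduces to $L=1$ and $f(t,0)=0$, so the constant depends only on $d$.
- We have $\operatorname{Lip}(P_{r,t}\varphi)\le C_d\min\{\operatorname{Lip}\varphi,\ (t-r)^{-1/2}\|\varphi\|_\infty\}$, by synchronous coupling and the Bismut–Elworthy–Li formula [13].

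*Proof of Theorem 2(a).* Assume $s\le\frac12$. Put $\tau=T/N$, $t_j=j\tau$ and $\gamma_0=\tau^{-1/2}$. Let $a(t)$ be the supremum of $\mathbb E|\nabla_zq(Z_t,x)|$ over all classifiers $x$ of steepness at most $\gamma_0$. Define the finite quantities
$$a_j=\sup_{[t_j,t_{j+1}]}a,\qquad\ell_j=\int_{t_j}^{t_{j+1}}\mathbb E|\nabla_zq(Z_t,x_t)|\,dt,\qquad\ell=\sum_j\ell_j,\qquad\beta=\sup_{t\le T}\mathbb E|b(Z_t,\rho_t)|.$$
Below, $C$ may depend on $d,L,T,\rho_0$, but not on $s$ or the schedule. Synchronous coupling with the free solution gives
$$\sup_{t\le T}W_1(\rho_t,\rho_t^{\rm free})\le e^{2LT}s\ell,\qquad\text{and hence}\qquad\beta\le C(1+s\ell).\tag{20}$$
It remains to bound $\ell$.

*Step 1: one interval.* We claim that
$$\ell_j\le18\tau a_j+2\tau\beta.\tag{21}$$
This is immediate if the classifier $(\omega,\gamma,\theta)$ on that interval has $\gamma\le\gamma_0$. Otherwise let
$$G(y)=\gamma^{-1}\log(1+e^{\gamma y})-\gamma_0^{-1}\log(1+e^{\gamma_0y}).$$
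Then $|G'|\le1$ and $G''=\gamma\sigma'(\gamma y)-\gamma_0\sigma'(\gamma_0y)$. Also
$$|G(y)|\le\gamma_0^{-1}e^{-\gamma_0|y|}\le4\tau\,\gamma_0\sigma'(\gamma_0y).$$
Itô's formula for $G(\omega\cdot Z_t-\theta)$ gives $\ell_j\le\tau a_j+8\tau a_j+\tau\beta+s\ell_j$. This proves (21).

*Step 2: density near a hyperplane.* Let $\varphi=|\nabla_zq(\cdot,x)|$, where $x$ has steepness at most $\gamma_0$. This is a probability density in one coordinate, and $\operatorname{Lip}\varphi\le1/\tau$. Apply the estimates above with $f(t,z)=b(z,\rho_t)$, splitting $[r,t]$ in half for the gradient bound. They give
$$\|P_{r,t}\varphi\|_\infty\le\frac{C_d}{\sqrt{t-r}},\qquad\operatorname{Lip}(P_{r,t}\varphi)\le C_d\min\Big\{\frac1\tau,\frac1{t-r}\Big\}.$$

Let $j\ge1$, $t\in[t_j,t_{j+1}]$ and $h=\min\{t/2,1/L\}$. Duhamel's formula reads
$$\mathbb E\varphi(Z_t)=\mathbb EP_{t-h,t}\varphi(Z_{t-h})+s\int_{t-h}^t\mathbb E\big[\nabla_zq(Z_r,x_r)\cdot\nabla P_{r,t}\varphi(Z_r)\big]\,dr.$$
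Therefore
$$a(t)\le\frac{C_d}{\sqrt h}+C_d\,s\sum_i\frac{\ell_i}{\tau(j-i+1)},$$
where the sum runs over the intervals $i\le j$ that meet $[t-h,t]$. Each of these has $t_{i+1}\ge t_{j+1}/4$.

Put $H=\max_ja_j\sqrt{t_{j+1}}$, and note that $a_0\sqrt{t_1}\le\frac14$. Using (21), we obtain
$$H\le C+C_d\,s\,(1+\log N)\,(H+\beta\sqrt T).$$
Set $c_d=1/(4C_d)$. If $s\le c_d$ and $\log N\le c_d/s$, the coefficient of $H$ on the right is at most $\frac12$. Hence $H\le C(1+\beta)$.

*Step 3: conclusion.* Summing (21) and using (20),
$$\ell\le36\sqrt T\,H+2T\beta\le C(1+s\ell).$$
For small $s$ this gives $\ell\le2C$. Now (20) proves the claim. ∎

## D Proof of Theorem 3

(a) Let $h=a_*/(2\Lambda)$, so that $h\alpha_k\le1$ and $hs_k\le a_*/2$. Use the random pulse
$$v_k=s_k(\pi_m^-)^{(h)}.$$
It comes from one random schedule, common to all populations and independent of the model. By (8) and (19),
$$0\le A_k(v)\le\frac1{hc_*m}\qquad\text{for every }k.$$

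Fix a smooth probability density $f$ supported in $[\theta-\varepsilon/2,\theta+\varepsilon/2]$. Apply Lemma 5 with $I=1$, direction $\omega$ and density $f$. The limiting field $u_k=A_k(v)f(\omega\cdot z)\,\omega$ is bounded by $\|f\|_\infty/(hc_*m)$. By Gronwall's inequality, $\sup_{t\le T}\overline W(\rho_t[u],\rho_t^{\rm free})\le C/m$.

Given $\eta>0$, choose first $m$ large and then $\delta$ small. We obtain
$$\mathbb E\sup_{t\le T}\overline W(\rho_t,\rho^{\rm free}_t)^2\le\eta^2(1+\|\rho_0\|^2).\tag{22}$$
The size of the pulse and all constants are uniform over the stated class of models, so the choices of $m$ and $\delta$ are too.

Each deployed classifier has direction $\omega$ and steepness $\sqrt h\,\delta_*^{-m}/\delta$. Its threshold lies within $\varepsilon/2+2\delta/\sqrt h$ of $\theta$. For small $\delta$ these meet the stated constraints. Take $\eta=\varepsilon$.

(b) Concatenate independent copies of the schedule for $T=1$, with $\eta$ to be chosen. Contraction gives $\|\rho_{n+1}^{\rm free}\|\le e^{-1/\Lambda}\|\rho_n^{\rm free}\|+C$, and so $\sup_n\|\rho_n^{\rm free}\|\le C(1+\|\rho_0\|)$.

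Let $E_t=(\mathbb E\,\overline W(\rho_t,\rho_t^{\rm free})^2)^{1/2}$. Apply (22) conditionally on the schedule before time $n$, comparing with the free solution started from $\rho_n$. For $t\in[0,1]$ this gives
$$E_{n+t}\le e^{-t/\Lambda}E_n+\eta\big(E_n+C(1+\|\rho_0\|)\big).$$
If $\eta\le\frac12(1-e^{-1/\Lambda})$, iteration from $E_0=0$ yields $\sup_tE_t\le C'\eta(1+\|\rho_0\|)$, where $C'$ depends only on $d,K,\Lambda$. Choosing $\eta$ small completes the proof. ∎
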